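# Whether, but Not When: Optimal Timing of Security Updates without Timestamps

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender who resets a key may find out that the old key was stolen without finding out when. If the damage depends on how long the attacker was in control, the defender then cannot observe its own loss. We study the timing model of Zheng, Shroff and Mohapatra under this one-bit feedback, and show that the cost of learning is governed by the fine structure of the damage function. To every damage function we attach an explicit quantity $\epsilon_T$, and we derive a policy with regret $O(T\epsilon_T\log^2T)$ over $T$ rounds. The policy needs no smoothness of the damage function or of the attack time distribution. We prove lower bounds that match up to logarithmic factors for each member of two large classes of damage functions. The minimax exponent is given by a multifractal formula, and it takes every value in $[2/3,3/4]$. It is $2/3$ if all damage occurs at the moment of compromise, and $3/4$ if the same damage occurs after a fixed delay.

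## 1 Introduction

Stealthy attacks force a defender to renew keys, passwords and machine images without knowing whether they have been compromised. Frequent updates are expensive, and rare updates leave an intruder in control for a long time. Zheng, Shroff and Mohapatra (2017) cast this trade-off as a learning problem. In each round the defender picks a defense period $x$, an attack succeeds after a random time $a$, and the defender pays an update cost plus a damage $f((x-a)^+)$. Here $f$ is an arbitrary increasing function of the attacker's *dwell time*. For a continuum of periods and a Lipschitz expected loss, they obtain regret $O(T^{2/3})$ whatever the shape of $f$.

Their defender receives the exact time of every successful attack. Dating an intrusion, however, can be much harder than detecting it. An integrity check may show that a machine was modified, while the logs that would date the change have been erased. This raises a basic question: *how well can updates be timed if a reset reveals only whether a compromise has occurred?*

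Without timestamps, a long period can be evaluated only by playing shorter ones, which may be costly. If damage accumulates smoothly, each such experiment helps to evaluate many periods. If it is concentrated at a few dwell times, each experiment helps only a few. We quantify this effect. Our contributions are as follows.

- We define a critical accuracy $\epsilon_T\in[T^{-1/3},T^{-1/4}]$ from the increments of $f$. For every $f$, we give a policy with regret $O(T\epsilon_T\log^2T)$ (Theorem 1).
- We prove a matching lower bound, up to logarithmic factors, for each $f$ that has a fixed cost per breach or that saturates, under a regularity condition at one end of the range of dwell times (Theorem 2). Elsewhere $f$ may be arbitrarily rough.
- We give a formula for the resulting exponent (Theorem 3) and evaluate it on examples (Corollary 1).

Some of the rates are listed below. Here $d>0$ is a grace period during which the attacker does no harm.

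| Damage at dwell time $u$ | Minimax regret, up to logarithms |
|---|---|
| binary, $\mathbb I(u>0)$, or linear, $u$ | $T^{2/3}$ |
| deadline, $\mathbb I(u>d)$ | $T^{3/4}$ |
| $\min\{1,(u/\ell)^\alpha\}$, $0<\alpha<1/2$ | $T^{2/3}$ |
| $\min\{1,((u-d)^+/\ell)^\alpha\}$, $0<\alpha<1/2$ | $T^{3/(4+\alpha)}$ |
| Cantor staircase of dimension $\gamma$ starting at $d$ | $T^{(3-\gamma)/(4-\gamma)}$ |

Thus a grace period, which can only reduce the defender's loss, can make learning polynomially harder.

## 2 Related Work

Timing under stealthy takeovers was formalized in the FlipIt game (van Dijk et al. 2013). Learning in this game was studied by Zheng, Shroff and Mohapatra (2017) and by Oakley and Oprea (2019). Ganesaraman and Kulkarni (2026) study the related problem of learning a replacement interval from a finite set. When timestamps are available, a period reveals the losses of all shorter ones. Feedback graph algorithms (Alon et al. 2015), run on a grid, then give regret $\tilde O(\sqrt T)$. All the rates above are polynomially larger.

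With one-bit feedback, our binary loss is a variant of posted pricing, where the rate is $T^{2/3}$ (Kleinberg and Leighton 2003). Zhang et al. (2023) treat threshold problems with general rewards that are observed. The works closest to ours have *unobserved* rewards. Cesa-Bianchi, Colomboni and Kasy (2025) obtain the rate $T^{2/3}$ for a welfare objective that contains an integral of a demand curve, much like our linear loss. Cesa-Bianchi et al. (2023) obtain $T^{3/4}$ for bilateral trade, by making each of many candidate actions testable only through its own costly action. Our lower bound builds on that idea. Each of these two works treats an objective of a specific form, whereas we determine the rate as a function of the objective.

Finite partial monitoring games have only four possible rates (Bartók et al. 2014). Lattimore (2022) constructed games with infinitely many outcomes that realize every exponent in $(1/2,1)$. Here a continuum of exponents arises inside an existing model with a fixed binary signal.

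Our partition of the dwell times is of the type introduced by Birman and Solomyak (1967). Kesseböhmer and Niemann (2022) relate such partitions to the intersection of an $L^q$-spectrum with a line, and Theorem 3 follows that pattern. Smoothing a loss estimate by a kernel that depends on the learner's current distribution is an idea from convex bandits (Bubeck, Lee and Eldan 2017). Our kernel exploits monotonicity in place of convexity.

## 3 Model

We scale time so that the set of defense periods is $X=[x_{\min},1]$, with $0<x_{\min}<1$. In round $t$ the defender chooses $x_t\in X$, possibly at random, and incurs the loss
$$f((x_t-a_t)^+)+c_d .$$
The attack times $a_t$ are i.i.d. with unknown distribution function $F(y)=\mathbb P(a_t<y)$. The defender knows the horizon $T$, the defense cost $c_d\in(0,1]$ and the damage function $f:[0,1]\to[0,1]$. This function is nondecreasing and left-continuous, with $f(0)=0$.

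**Feedback:** The defender observes only $Y_t=\mathbb I(a_t<x_t)$. These bits say nothing about how mass is arranged below $x_{\min}$, so we assume that the shortest period is safe: $F(x_{\min})=0$. We assume nothing else about $F$.

**Regret:** Let $\mu$ be the measure on $[0,1)$ with $\mu([0,u))=f(u)$. By Fubini's theorem, the expected loss of period $x$ is
$$l(x)=c_d+(\mu*F)(x),\qquad (\mu*F)(x)=\int F(x-u)\,d\mu(u).$$
Let $\lambda(x)=l(x)/x$, $\lambda^*=\min_X\lambda$ and $\Delta(x)=l(x)-\lambda^*x$. The minimum exists because $l$ is nondecreasing and left-continuous. The time associative regret and its minimax value are
$$\overline R_T=\mathbb E\sum_{t=1}^T\Delta(x_t),\qquad R_T^*=\inf_{\text{policies}}\ \sup_F\ \overline R_T .$$
Since $l$ is nondecreasing and $\lambda^*\le\lambda(1)\le 2$, shortening a period slightly is cheap:
$$\Delta(y)\le\Delta(x)+2(x-y)\qquad\text{for } y\le x \text{ in } X. \tag{1}$$

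**Critical accuracy:** A *dyadic interval* is a set $I=[i2^{-k},(i+1)2^{-k})\subseteq[0,1)$ with integers $i,k\ge0$. Write $|I|$ for its length and $r(I)$ for its right endpoint. For $s>0$, call $I$ *$s$-heavy* if
$$r(I)\,\mu(I)\ge s|I|^2 .$$
Let $\mathcal H_s$ be the family of maximal $s$-heavy intervals, which are disjoint. Define
$$B(s)=\sum_{I\in\mathcal H_s}|I|\,\mu(I),\qquad \epsilon_T=\inf\{\epsilon\ge T^{-1/3}: B(T\epsilon^2)\le\epsilon\}.$$
Equivalently, $B(s)$ is the $\mu$-integral of the length of the longest $s$-heavy interval containing $u$, taken as zero if there is none. Hence $B$ is nonincreasing. Heavy intervals have length at most $s^{-1/2}$, so $B(s)\le s^{-1/2}$ and
$$T^{-1/3}\le\epsilon_T\le T^{-1/4}.$$
Informally, $|I|$ is the resolution at which the damage in $I$ must be examined. By (1), $r(I)$ controls the price of examining it.

**Tame damage:** We say that $f$ is *tame* on a set $A$ if there is a constant $C$ with $r(I)\mu(I)\le C|I|$ for all dyadic $I\subseteq A$. Heavy intervals inside $A$ then have length at most $C/s$. The function $f$ is tame on any interval where it is Lipschitz. It is also tame on $[0,d)$ if it is concave on $[0,d]$, because then $\mu(I)/|I|\le f(r(I))/r(I)$. If $f$ is tame on $[0,1)$, then $B(s)\le C/s$ and $\epsilon_T=\Theta(T^{-1/3})$.

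## 4 Optimal Timing Algorithms

We first give a policy for arbitrary damage functions. We then show that its regret is nearly optimal, and compute its exponent.

### 4.1 A Policy for General Damage Functions

Assume $T\ge256$. Let $\epsilon\le1/2$ be the power of two with $\epsilon_T<\epsilon\le2\epsilon_T$. Put $s=T\epsilon^2\ge1$ and $L=1+\log_2(1/\epsilon)$. Note that $B(s)\le\epsilon$.

Starting from $[0,1)$, repeatedly halve every interval that is longer than $\epsilon$ and not $s$-heavy. Call the final intervals *cells*. Each cell belongs to $\mathcal H_s$ or has length $\epsilon$, and its parent, if it has one, is not heavy. Therefore
$$\sum_{\text{cells}}|I|\mu(I)\le2\epsilon,\qquad r(I)\mu(I)\le4s|I|^2\ \text{ for every cell}. \tag{2}$$

Group the cells of positive mass into classes $j=1,\dots,M$, according to the powers of two $h_j,D_j$ for which $|I|=h_j$ and $D_j/2<r(I)\le D_j$. Since $\epsilon\le h_j\le D_j\le1$, we have $M\le L^2$. Let $\mu_j$ be the restriction of $\mu$ to the cells of class $j$, and let $m_j$ be its mass.

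The policy keeps a distribution $\nu$ on the grid $X_\epsilon=X\cap(x_{\min}+\epsilon\mathbb Z)$. To learn about class $j$, it occasionally plays a shortened period. Let $P_j$ be the right-continuous distribution function of $x-U$, where $x\sim\nu$ and, independently,
$$U\sim\tfrac12\,\mu_j/m_j+\tfrac12\,\mathrm{Uniform}[0,2D_j].$$
Let $Q_j(w)=\inf\{y:P_j(y)\ge w\}$ be its quantile function.

> **Algorithm 1: Exponential weights with quantile smoothing**
>
> **Initialization:** Let $\nu_1$ be uniform on $X_\epsilon$. Set $\eta=1/(T\epsilon L)$ and $\pi_j=\epsilon/(MD_j)$, so that $\sum_j\pi_j\le1$.
>
> For $t=1,\dots,T$, form $P_j,Q_j$ from $\nu_t$ and do the following.
>
> **Period selection:** With probability $\pi_j$, *probe class $j$*: draw $W$ uniformly from $(0,1)$ and play $\max\{Q_j(W),x_{\min}\}$. With probability $1-\sum_j\pi_j$, play $x_t\sim\nu_t$.
>
> **Estimation:** If there was no probe, set $\hat g_t=0$. If class $j$ was probed, set
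> $$\hat g_t(x)=\frac{Y_t}{\pi_jh_j}\ \mu_j\{u:\ W\le P_j(x-u)<W+h_j\},\qquad x\in X_\epsilon .$$
>
> **Update:** Set $\hat\lambda_t(x)=(c_d+\hat g_t(x))/x$ and $\nu_{t+1}(x)\propto\nu_t(x)e^{-\eta\hat\lambda_t(x)}$.

The estimator replaces $F(x-u)$ by an average of $F$ over a window to the left of $x-u$. The window has a prescribed *probability* under the probing distribution, so it shrinks wherever the weights concentrate. This is what allows $F$ to be discontinuous.

We need two lemmas. In both we fix a round, condition on the past, and drop the index $t$.

**Lemma 1.** *For every $x\in X_\epsilon$ we have $\mathbb E\hat g(x)\le(\mu*F)(x)$. Moreover,*
$$\sum_x\nu(x)\big[(\mu*F)(x)-\mathbb E\hat g(x)\big]\le4\epsilon .$$

*Proof.* Put $\Phi_j(w)=F(Q_j(w))$ for $w\in(0,1)$, and $\Phi_j(w)=0$ for $w\le0$. This function is nondecreasing. Since $F$ vanishes up to $x_{\min}$, a probe of class $j$ has $\mathbb E[Y\mid W]=\Phi_j(W)$. Hence
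$$\mathbb E\hat g(x)=\sum_j\int\tilde F_j(x-u)\,d\mu_j(u),\qquad \tilde F_j(y)=\frac1{h_j}\int_{P_j(y)-h_j}^{P_j(y)}\Phi_j(w)\,dw .$$
If $0<w\le P_j(y)$, then $Q_j(w)\le y$. Thus $\tilde F_j\le F$, which proves the first claim.

Since $P_j(Q_j(w))\ge w$, we also have $\tilde F_j(Q_j(w))\ge\Phi_j(w-h_j)$. Consequently,
$$\int(F-\tilde F_j)\,dP_j\le\int_0^1[\Phi_j(w)-\Phi_j(w-h_j)]\,dw\le h_j .$$
The integrand $F-\tilde F_j$ is nonnegative, and the law of $x-u$ under $\nu\otimes(\mu_j/m_j)$ is at most $2\,dP_j$. So class $j$ contributes at most $2m_jh_j$ to the sum in the second claim. Now apply (2). ∎

**Lemma 2.** $\sum_x\nu(x)\,\mathbb E[\hat g(x)^2]\le192\,MLs$.

*Proof.* Two windows of length $h_j$ overlap in length at most $h_j$, and they overlap only if their right endpoints differ by less than $h_j$. Hence
$$\mathbb E[\hat g(x)^2]\le\sum_j\frac1{\pi_jh_j}\,(\mu_j\otimes\mu_j)\{(u,v):|P_j(x-u)-P_j(x-v)|<h_j\}. \tag{3}$$
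Fix $j$, write $h=h_j$ and $D=D_j$, and let $\omega(x)=\nu([x,x+D])$. The uniform component of $U$ gives $dP_j$ a density of at least $\omega(x)/(4D)$ on $[x-D,x]$. Since $\mu_j$ is carried by $[0,D)$, each pair counted in (3) satisfies
$$|u-v|\le\min\Big\{D,\frac{4Dh}{\omega(x)}\Big\}\le\frac{5Dh}{\omega(x)+h}.$$
For fixed $u$, the admissible $v$ therefore lie in at most $2+10D/(\omega(x)+h)$ cells of the class. By (2), each of these cells has mass at most $8sh^2/D$.

To average over $x$, split $(0,1]$ into $1/D$ blocks of length $D$. List the grid points of one block from right to left, and let $S_k$ be the $\nu$-mass of the first $k$ of them. The $k$-th point has $\omega\ge S_k$, so
$$\sum_{x\in\text{block}}\frac{\nu(x)}{\omega(x)+h}\le\sum_k\frac{S_k-S_{k-1}}{S_k+h}\le\ln(1+1/h)\le L .$$
The $\nu$-average of our bound on the number of cells is thus at most $2+10L\le12L$. The $\nu$-average of (3) is then at most
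$$\sum_j\frac{MD_j}{\epsilon h_j}\cdot m_j\cdot12L\cdot\frac{8sh_j^2}{D_j}=\frac{96MLs}{\epsilon}\sum_jm_jh_j\le192MLs. \qquad ∎$$

**Theorem 1.** *For every damage function $f$ and every $F$, Algorithm 1 satisfies $\overline R_T\le C\,T\epsilon_T\log^2T$, where $C$ depends only on $x_{\min}$.*

*Proof.* In this proof, implied constants depend only on $x_{\min}$. Round an optimal period down to $x^\circ\in X_\epsilon$. By (1), $\lambda(x^\circ)\le\lambda^*+2\epsilon/x_{\min}$. For nonnegative losses, exponential weights satisfies (Bubeck and Cesa-Bianchi 2012, proof of Theorem 3.1)
$$\sum_t\langle\nu_t,\hat\lambda_t\rangle-\sum_t\hat\lambda_t(x^\circ)\le\frac{\ln|X_\epsilon|}{\eta}+\frac\eta2\sum_t\langle\nu_t,\hat\lambda_t^2\rangle .$$
Take expectations and apply Lemmas 1 and 2. Since $\ln|X_\epsilon|\le L$ and $M\le L^2$,
$$\mathbb E\sum_t\big(\langle\nu_t,\lambda\rangle-\lambda^*\big)=O\big(L/\eta+\eta TL^3s+T\epsilon\big)=O(T\epsilon L^2).$$
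A probe of class $j$ is distributed as a draw from $\nu_t$ shortened by at most $2D_j$. By (1), the conditional expectation of $\Delta(x_t)$ is at most
$$\langle\nu_t,\Delta\rangle+\sum_j4\pi_jD_j\le\langle\nu_t,\Delta\rangle+4\epsilon .$$
Finally, $\Delta(x)=x(\lambda(x)-\lambda^*)\le\lambda(x)-\lambda^*$. ∎

### 4.2 Matching Lower Bounds

We consider three types of damage function.

- **(A) Fixed cost per breach.** We have $f(0+)>0$, and $f$ is tame on $[d,1)$ for some $0<d<1-x_{\min}$.
- **(B) Saturating damage.** The point $u_0=\max\operatorname{supp}\mu$ lies in $(0,1-x_{\min})$, and $f$ is tame on $[0,d)$ for some $d>0$.
- **(C) Linear damage.** We have $f(u)=u$.

The binary loss is of type (A). Type (B) contains every nonzero $f$ that has a grace period and stops growing before $1-x_{\min}$, the longest possible dwell time.

We start with a standard change of measure. A subscript on $l$, $\lambda$ or $\Delta$ indicates the attack time distribution, and $\mathrm{kl}$ is the Bernoulli relative entropy.

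**Lemma 3.** *Let $F_0$ and $F_\theta$ be attack time distributions, where $\theta$ is random. Let $S\subseteq X$, $\delta,v>0$ and $\sigma\ge0$. Suppose that $\Delta_0\ge\sigma$ on $S$, and that for every $z\in X$,*
$$\mathbb P_\theta(\Delta_\theta(z)\ge\delta)\ge\tfrac12,\qquad\mathbb E_\theta\,\mathrm{kl}(F_0(z),F_\theta(z))\le v\,\mathbb I(z\in S).$$
*Then $R_T^*\ge\min\{T\delta/4,\ \sigma/(8v)\}$. If $Tv\le1/8$, then $R_T^*\ge T\delta/4$.*

*Proof.* Fix a policy, and let $N\le T$ be its expected number of plays in $S$ under $F_0$. If $Nv>1/8$, its regret under $F_0$ is at least $\sigma/(8v)$.

Suppose instead that $Nv\le1/8$. By the chain rule and the inequalities of Pinsker and Jensen, the total variation distance between the histories under $F_0$ and $F_\theta$ has mean at most $\sqrt{Nv/2}\le1/4$. Averaged over $\theta$, the fraction of rounds with $\Delta_\theta(x_t)\ge\delta$ has expectation at least $1/2$ under $F_0$. It therefore has expectation at least $1/4$ under $F_\theta$. ∎

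Next we need distributions under which many periods tie for optimality, while the periods that could break the tie are costly.

Let $U\subset\mathbb R$ be a compact interval, which we call a *window*. A *$(\kappa,\sigma)$-equalizer* for $U$ consists of an attack time distribution $F_0$, Lipschitz on $(-\infty,1]$, and a finite union of intervals $J\subseteq X$, such that:

1. $J$ has length at least $\kappa$, and $\Delta_0=0$ on $J$.
2. The set $S=\{x-u:x\in J,\ u\in U\}$ is contained in $X$.
3. On $S$ we have $\kappa\le F_0\le1/2$, $\Delta_0\ge\sigma$, and $F_0'\ge\kappa$ almost everywhere.

**Lemma 4.** *Let $f$ be of type (A), (B) or (C). Fix a sufficiently small power of two $w$. For every sufficiently small $c_d$ there is $\kappa>0$ such that the following hold.*

*(i) In types (B) and (C), the window $U_*=[3w,u_0+w/2]$ has a $(\kappa,\kappa)$-equalizer in which $J$ is an interval. In type (C) we take $u_0=(1-x_{\min})/2$.*

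*(ii) In type (A), the window $U_*=[2w,d+2w]$ has a $(\kappa,\kappa)$-equalizer, and $U_0=[-w/4,w/4]$ has a $(\kappa,0)$-equalizer. For every power of two $D\le4w$, the window $U_D=[7D/16,17D/16]$ has a $(\kappa,\kappa D)$-equalizer.*

The proof is in the Appendix.

Given an equalizer, let $g\ge0$ be a 1-Lipschitz function on $\mathbb R$ that vanishes outside $U$. Since $|U|\le1$, we have $g\le1/2$. For $\theta\in J$ and $|\beta|\le\kappa/2$, the function $F_0+\beta g(\theta-\cdot)$ is again an attack time distribution. It equals $F_0$ outside $S$ and takes values in $[\kappa/2,3/4]$ on $S$. From $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ we get
$$\mathrm{kl}\big(F_0(z),\,F_0(z)+\beta g(\theta-z)\big)\le8\beta^2g(\theta-z)^2/\kappa. \tag{4}$$
The perturbation adds $\beta\Psi(\theta-z)$ to $l_0(z)$, where $\Psi(y)=\int g(y+u)\,d\mu(u)$.

**Lemma 5.** *Let $b=\int g\,d\mu>0$, and suppose that $\|g\|_1\le\kappa x_{\min}b/4$, with norms taken in Lebesgue measure. For $0<\beta\le\kappa/2$, the hypotheses of Lemma 3 hold with*
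$$\delta=\beta bx_{\min}/2,\qquad v=8\beta^2\|g\|_2^2/\kappa^2 .$$

*Proof.* Draw $\theta$ uniformly from $J$, and set $F_\theta=F_0-\beta g(\theta-\cdot)$. The density of $\theta$ is at most $1/\kappa$, so (4) gives the value of $v$. Next, $\lambda_\theta^*\le\lambda_\theta(\theta)\le\lambda_0^*-\beta b$. Hence for every $z\in X$,
$$\Delta_\theta(z)\ge\beta\big(bx_{\min}-\Psi(\theta-z)\big).$$
Since $\mathbb E_\theta\Psi(\theta-z)\le\|g\|_1/\kappa\le bx_{\min}/4$, Markov's inequality gives the value of $\delta$. ∎

**Theorem 2.** *Let $f$ be of type (A), (B) or (C). There is $c_0>0$, depending on $f$ and $x_{\min}$, such that for each fixed $c_d\le c_0$,*
$$R_T^*=\Omega(T\epsilon_T/\log T)\ \text{ in type (A)},\qquad R_T^*=\Omega(T\epsilon_T)\ \text{ in types (B) and (C)}.$$

*Proof.* Constants may depend on $f$, $x_{\min}$ and $c_d$, and $T$ is large. We use Lemma 4, with $4w<u_0$ in types (B) and (C), and also $4w<d$ in type (B). The first two steps show that $R_T^*=\Omega(T^{2/3})$.

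**Step 1: type (A).** Use the window $U_0$ and $g(u)=(T^{-1/3}-|u|)^+$. Then $b\ge f(0+)T^{-1/3}$, $\|g\|_1=T^{-2/3}$ and $\|g\|_2^2\le1/T$. Lemma 5 applies, and $\beta=\kappa/8$ gives $Tv\le1/8$. Lemma 3 yields $R_T^*=\Omega(T^{2/3})$.

**Step 2: types (B) and (C).** Use the window $U_*$ and $g(u)=\operatorname{dist}(u,\mathbb R\setminus U_*)$. The interior of $U_*$ contains the point $u_0\in\operatorname{supp}\mu$, so $b=\Psi(0)>0$.

For some $\theta\in J$, the function $z\mapsto\Psi(\theta-z)/z$ is not constant on $J$. Otherwise we would have $\Psi(\theta-z)=bz/\theta$ on $J\times J$, although $z/\theta$ is not a function of $\theta-z$. Fix such a $\theta$. Choose $z_1,z_2\in J$ such that the value of this function at $z_2$ exceeds its value at $z_1$ by some $\zeta>0$.

Let $F_\pm=F_0\pm\beta g(\theta-\cdot)$ with $\beta=T^{-1/3}$. For every $z\in X$,
$$\lambda_+(z)+\lambda_-(z)\ge2\lambda_0^*,\qquad\lambda_+^*+\lambda_-^*\le\lambda_+(z_1)+\lambda_-(z_2)=2\lambda_0^*-\beta\zeta .$$
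Thus $\Delta_+(z)+\Delta_-(z)\ge\beta\zeta x_{\min}$. Apply Lemma 3 with a uniformly random sign, $\delta=\beta\zeta x_{\min}/2$, $\sigma=\kappa$, and $v=O(\beta^2)$ from (4). This gives $R_T^*=\Omega(T^{2/3})$.

**Step 3: larger critical accuracy.** It remains to treat the horizons with $\epsilon_T\ge2C_0T^{-1/3}$, where $C_0$ is a large constant. Put $\epsilon=\epsilon_T/2$ and $s=T\epsilon^2$. Then
$$B(s)>\epsilon,\qquad s\epsilon\ge C_0^3 .$$
Call $I\in\mathcal H_s$ *long* if $|I|>\epsilon/2$. The intervals that are not long contribute at most $\epsilon/2$ to $B(s)$, so the long ones contribute at least $\epsilon/2$.

A heavy interval containing $0$ has $r(I)=|I|$, so its length is at most $1/s$. A heavy interval inside a tame range has length $O(1/s)$. For large $C_0$, neither is long. In particular, the present case does not arise in type (C).

Every long interval has positive mass and length at most $s^{-1/2}\le T^{-1/6}$. Its $|I|/8$-neighborhood therefore lies in one of the windows of Lemma 4:

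- In type (B), $I$ meets $[0,u_0]$ and is not contained in $[0,d)$. Its neighborhood lies in $U_*$.
- In type (A), if $I\subseteq[0,4w)$, then $I\subseteq[D/2,D)$ for a power of two $D\in(\epsilon,4w]$. Its neighborhood lies in $U_D$.
- In type (A), any other long $I$ has its left endpoint in $[4w,d)$. Its neighborhood lies in $U_*$.

The number $n$ of windows used is $1$ in type (B) and $O(\log T)$ in type (A). Some window receives a family $\mathcal I$ of long intervals with
$$b_0:=\sum_{I\in\mathcal I}|I|\mu(I)\ge\frac{\epsilon}{2n}.$$
Set $D=1$ if this window is $U_*$. In every case $r(I)\le D$ for $I\in\mathcal I$, and the window has a $(\kappa,\kappa D)$-equalizer. Define
$$g(u)=\max_{I\in\mathcal I}\big(|I|/8-\operatorname{dist}(u,I)\big)^+ .$$
This function is 1-Lipschitz, vanishes outside the window, and has $b\ge b_0/8$. Heaviness gives $|I|^2\le D\mu(I)/s$. Therefore
$$\|g\|_2^2\le\sum_{\mathcal I}|I|^3\le\frac{Db_0}{s},\qquad\|g\|_1\le\sum_{\mathcal I}|I|^2\le\frac2\epsilon\sum_{\mathcal I}|I|^3\le\frac{16\,b}{C_0^3}.$$
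For large $C_0$, Lemma 5 applies. Take $\beta=\kappa\chi/2$ with $\chi=\min\{1,\epsilon/b_0\}$. In Lemma 3 the factor $D$ cancels between $\sigma$ and $v$, and we obtain
$$R_T^*=\Omega\Big(\min\Big\{T\chi b_0,\ \frac{s}{\chi^2b_0}\Big\}\Big).$$
Since $\chi b_0\ge\epsilon/(2n)$ and $\chi^2b_0\le\epsilon$, this is $\Omega(T\epsilon/n)$. ∎

**Remark 1.** For fixed $f$, the distributions used above have uniformly bounded densities on $[0,1]$, so their expected losses are Lipschitz. Hence the $O(T^{2/3})$ guarantee of Zheng, Shroff and Mohapatra (2017) cannot in general be retained without timestamps, even under their smoothness assumption.

**Remark 2.** Theorem 1 holds for all $f$ and all $c_d\in(0,1]$. We claim tightness only under the hypotheses of Theorem 2, and we do not determine the logarithmic factors.

### 4.3 The Regret Exponent

The growth of $T\epsilon_T$ can be read off from one series over all dyadic intervals. Let
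$$\Sigma(q)=\sum_Ir(I)^{q-1}\mu(I)^q\,|I|^{3-2q},\qquad q_f=\sup\{q\in(1,2):\Sigma(q)<\infty\}.$$
The series converges for $1<q<3/2$, so $q_f\in[3/2,2]$.

**Theorem 3.** *For every damage function $f$,*
$$\limsup_{T\to\infty}\frac{\log(T\epsilon_T)}{\log T}=\frac{q_f}{2q_f-1}.$$
*Under the hypotheses of Theorem 2, the same identity holds with $R_T^*$ in place of $T\epsilon_T$.*

The proof is in the Appendix.

**Remark 3.** If $f\not\equiv0$ has a grace period, the factor $r(I)$ does not affect convergence. Consider the $L^q$-spectrum of the damage measure,
$$\tau(q)=\liminf_{k\to\infty}\ -\frac1k\log_2\sum_{|I|=2^{-k}}\mu(I)^q .$$
It is concave, with $0\le\tau(q)\le q-1$ for $q\ge1$. By the root test, $q_f$ is then the unique solution of $\tau(q)=2q-3$ in $[3/2,2]$.

## 5 Examples

We now verify the rates listed in the introduction.

**Corollary 1.** *Let $d,\ell>0$ with $d+\ell<1-x_{\min}$. In each case below, for sufficiently small $c_d$, we have $R_T^*=\Omega(T^\rho)$ and $R_T^*=O(T^\rho\log^2T)$.*

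1. *For the binary loss, the linear loss, and $f(u)=\min\{1,(u/\ell)^\alpha\}$ with $0<\alpha\le1$, the exponent is $\rho=2/3$.*
2. *For any $f$ of type (B) with a jump at a positive dwell time, $\rho=3/4$.*
3. *For $f(u)=\min\{1,((u-d)^+/\ell)^\alpha\}$ with $0<\alpha<1/2$, $\rho=3/(4+\alpha)$.*
4. *Let $0<\gamma<1$. If $\mu\neq0$ is supported in $[d,d+\ell]$, and $\mu([u-h,u+h])=\Theta(h^\gamma)$ uniformly over $u\in\operatorname{supp}\mu$ and $0<h\le1$, then $\rho=(3-\gamma)/(4-\gamma)$.*

*In particular, every exponent in $[2/3,3/4]$ occurs.*

*Proof.* In case 1, $f$ is concave, so $\epsilon_T=\Theta(T^{-1/3})$. Apply Theorem 1 and Steps 1 and 2 of the proof of Theorem 2.

The other cases are of type (B). If $B(s)=\Theta(s^{-k})$ with $0<k\le1$, then $T\epsilon_T=\Theta(T^{(1+k)/(1+2k)})$. So it suffices to find $k$.

In case 2, an atom at a positive point lies in a heavy interval of length $\Theta(s^{-1/2})$. Hence $k=1/2$.

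In case 3, $\mu(I)=O(|I|^\alpha)$, so heavy intervals have length at most some $h_0=\Theta(s^{-1/(2-\alpha)})$. For $y\ge2h_0$, the density of $\mu$ on a heavy interval containing $d+y$ is $O(y^{\alpha-1})$. The length of that interval is therefore $O(y^{\alpha-1}/s)$. It follows that
$$B(s)=O\Big(h_0^{1+\alpha}+\frac1s\int_{2h_0}^\infty y^{2\alpha-2}\,dy\Big)=O(h_0^{1+\alpha}).$$
Conversely, one of the at most two dyadic intervals of length $h$ that meet $[d,d+h)$ has mass $\Omega(h^\alpha)$. It is heavy for a suitable $h=\Theta(h_0)$. Hence $k=(1+\alpha)/(2-\alpha)$.

In case 4, heavy intervals have length $O(s^{-1/(2-\gamma)})$. By a packing argument, only $O(h^{-\gamma})$ dyadic intervals of length $h$ meet the support. So at least half of the mass lies in such intervals of mass $\Omega(h^\gamma)$. These are heavy for a suitable $h=\Theta(s^{-1/(2-\gamma)})$. Hence $k=1/(2-\gamma)$. ∎

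## References

Alon, N.; Cesa-Bianchi, N.; Dekel, O.; and Koren, T. 2015. Online learning with feedback graphs: Beyond bandits. In *COLT*.

Bartók, G.; Foster, D.; Pál, D.; Rakhlin, A.; and Szepesvári, C. 2014. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39(4).

Birman, M. S., and Solomyak, M. Z. 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik* 73.

Bubeck, S., and Cesa-Bianchi, N. 2012. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning* 5(1).

Bubeck, S.; Lee, Y. T.; and Eldan, R. 2017. Kernel-based methods for bandit convex optimization. In *STOC*.

Cesa-Bianchi, N.; Cesari, T.; Colomboni, R.; Fusco, F.; and Leonardi, S. 2023. Repeated bilateral trade against a smoothed adversary. In *COLT*. arXiv:2302.10805.

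Cesa-Bianchi, N.; Colomboni, R.; and Kasy, M. 2025. Adaptive maximization of social welfare. *Econometrica*.

Ganesaraman, A., and Kulkarni, V. 2026. Data driven block replacement scheduling. arXiv:2607.15229.

Kesseböhmer, M., and Niemann, A. 2022. Spectral dimensions of Kreĭn–Feller operators and $L^q$-spectra. *Advances in Mathematics*. arXiv:2106.08862.

Kleinberg, R., and Leighton, T. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*.

Lattimore, T. 2022. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. In *COLT*. arXiv:2202.10997.

Oakley, L., and Oprea, A. 2019. QFlip: An adaptive reinforcement learning strategy for the FlipIt security game. arXiv:1906.11938.

van Dijk, M.; Juels, A.; Oprea, A.; and Rivest, R. L. 2013. FlipIt: The game of "stealthy takeover". *Journal of Cryptology* 26(4).

Zhang, J.; Lin, T.; Zheng, W.; Feng, Z.; Teng, Y.; and Deng, X. 2023. Learning thresholds with latent values and censored feedback. arXiv:2312.04653.

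Zheng, Z.; Shroff, N. B.; and Mohapatra, P. 2017. When to reset your keys: Optimal timing of security updates via learning. In *AAAI*. arXiv:1612.00108.

## Appendix

### Proof of Lemma 4

**Normalization.** Suppose that $G$ is nondecreasing and Lipschitz on $(-\infty,1]$ and vanishes up to $x_{\min}$. Suppose also that, for some $\xi>0$, the function
$$e(x)=(\mu*G)(x)-x+\xi$$
is nonnegative on $X$ and zero on $J$. For $c_d\le\xi/(2G(1))$, set $F_0=(c_d/\xi)G$ on $(-\infty,1]$, and place the remaining mass beyond $1$. Then $F_0\le1/2$ on $X$ and $l_0(x)=(c_d/\xi)(x+e(x))$. Hence $\lambda_0^*=c_d/\xi$ and $\Delta_0=(c_d/\xi)e$. It therefore suffices to construct $G$.

**Types (B) and (C).** In type (B), let $m=\mu([0,1))$ and $G(y)=(y-x_{\min})^+/m$. With $\xi=x_{\min}+m^{-1}\int u\,d\mu$, we get
$$e(x)=\frac1m\int(x_{\min}+u-x)^+\,d\mu(u).$$
In type (C), let $G(y)=\min\{1,(y-x_{\min})^+/u_0\}$ and $\xi=\int_0^1(1-G)$. Then $e(x)=\int_x^1(1-G)$.

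In both cases $e$ is continuous, positive to the left of $z_0=x_{\min}+u_0<1$, and zero from $z_0$ on. Take $w$ with $4w<u_0$ and $z_0+2w\le1$, and let $J=[z_0+w,z_0+2w]$. Then $S=[x_{\min}+w/2,\ z_0-w]$. On this set $G$, $G'$ and $e$ are bounded away from zero, which proves (i).

**Type (A).** Let $p=\mu(\{0\})=f(0+)>0$. Take $w$ so small that $\mu((0,w])\le p/16$ and $d+7w\le1-x_{\min}$, and put $z_0=1-w$. Let $J\subseteq[z_0,1]$ be any finite union of closed intervals that contains $z_0$. Let $\phi=\operatorname{dist}(\cdot,J)$, with right derivative $\phi'$.

We construct a density $\varrho$ for $G$. Set $\varrho=0$ below $x_{\min}$ and $\varrho=1/16$ on $[x_{\min},z_0)$. On $[z_0,1]$ we require
$$\varrho(y)=\frac1p\Big(1+\frac{\phi'(y)}2-\int_{(0,1)}\varrho(y-u)\,d\mu(u)\Big). \tag{5}$$
If $\varrho$ takes values in $[1/(4p),2/p]$ on $[z_0,1]$, the integral lies between $0$ and $1/16+(p/16)(2/p)=3/16$. So the right side of (5) again lies in $[1/(4p),2/p]$. The right side is also a contraction with constant $1/16$ in the supremum norm, because only $u\le w$ involves the unknown values of $\varrho$. Hence (5) has a Borel solution with values in this range.

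Let $G(y)=\int_{-\infty}^y\varrho$ and $\xi=z_0-(\mu*G)(z_0)\ge15z_0/16$. By Fubini's theorem, $\mu*G$ is absolutely continuous with derivative $\mu*\varrho$. This derivative equals $1+\phi'/2$ on $[z_0,1]$ and is at most $1/16$ to the left of $z_0$. Since $e(z_0)=\phi(z_0)=0$, we conclude that
$$e=\phi/2\ \text{ on }[z_0,1],\qquad e\ge\phi/2\ \text{ on }X .$$
The number $\xi$ does not depend on $J$. Neither do the bounds $G(1)\le2/p$, $\varrho\ge1/16$ on $X$, and $G\ge w/16$ on $[x_{\min}+w,1]$. We now choose $J$ for each window.

- For $U_*$, take $J=[z_0,1]$. Then $S=[1-3w-d,\ 1-2w]$, and $\phi\ge w$ on $S$.
- For $U_0$, take $J=[z_0,z_0+w/2]$.
- For $U_D$, take $J=[z_0,1]\cap\bigcup_{i\ge0}[z_0+2iD,\ z_0+2iD+D/4]$. Each point of $S$ lies in $z_0+2iD+[-17D/16,-3D/16]$ for some $i\ge0$, so $\phi\ge3D/16$ on $S$.

In each case $J$ has length at least $w/8$ and $S\subseteq[x_{\min}+w,1]$. A single threshold for $c_d$ and a single $\kappa$ therefore work for all the windows, which proves (ii). ∎

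### Proof of Theorem 3

Let $1<q<2$ and $\Sigma(q)<\infty$. Every $s$-heavy interval satisfies $1\le\big(r(I)\mu(I)/(s|I|^2)\big)^{q-1}$. Multiplying by $|I|\mu(I)$ and summing over $\mathcal H_s$ gives $B(s)\le\Sigma(q)s^{1-q}$. Hence $T\epsilon_T=O(T^{q/(2q-1)})$, and the limit superior is at most $q_f/(2q_f-1)$.

Suppose that it is strictly smaller. Since it is at least $2/3$, we have $q_f<2$. We can then choose $q\in(q_f,2)$ such that $\epsilon_T<T^{-(q-1)/(2q-1)}$ for all large $T$. By the definition of $\epsilon_T$, this gives $B(s)\le s^{1-q}$ at the points $s=T^{1/(2q-1)}$. Since $B$ is nonincreasing and at most $1$, we obtain $B(s)\le Cs^{1-q}$ for all $s>0$ and some constant $C$.

Fix $h=2^{-k}$. For $u$ in a dyadic interval $I$ of length $h$, put $Z_h(u)=r(I)\mu(I)/h^2$. If $Z_h(u)\ge s$, then $u$ lies in an $s$-heavy interval of length $h$. Thus
$$\mu\{Z_h\ge s\}\le\min\{1,B(s)/h\}\le\min\{1,Cs^{1-q}/h\}.$$
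For $q_f<q'<q$, integrating this tail bound gives
$$\sum_{|I|=h}r(I)^{q'-1}\mu(I)^{q'}h^{3-2q'}=h\int Z_h^{\,q'-1}\,d\mu=O\big(h^{(q-q')/(q-1)}\big).$$
The right side is summable over $k$. Hence $\Sigma(q')<\infty$, which contradicts $q'>q_f$. The statement about $R_T^*$ now follows from Theorems 1 and 2. ∎
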